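# Tilted TD: Zero-Shot Pre-training Is Exact Gradient Ascent When Actions Can Be Undone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-shot reinforcement learning methods such as TD-JEPA train encoders, a predictor and a family of policies together by off-policy temporal-difference (TD) learning. Their theory freezes the policies and assumes tabular encoders, linear predictors and symmetric transition kernels. We analyze the whole loop. In place of symmetry we assume a property of the environment and the data, *balance*, which holds for random-walk data when every action can be undone. We then weight each transition by the exponential of its predicted value. The resulting TD update, together with a latent-predictive update of the task encoder, is exactly the gradient of the true regularized zero-shot return. This holds for every smooth architecture, discount factor and temperature. With target networks, the return never decreases. With linear predictors of the exponentiated value, it converges to the best in the class at horizon-free iteration and sample cost, without realizability or Bellman completeness. Locally optimal task encoders span a near-leading eigenspace of the successor measures of their own policies. Finally, balance is necessary for weighted TD to be a gradient.

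## 1 Introduction

Zero-shot reinforcement learning (RL) is circular. A task encoder defines rewards, a predictor evaluates policies on these rewards, the policies maximize the predictions, and the encoders are trained on the dynamics of the policies. Both the forward-backward method (Touati & Ollivier, 2021) and TD-JEPA (Bagatella et al., 2025) run this loop on offline data with neural networks. One would like to know whether it improves the policies returned at test time.

Existing analyses cut the loop. Bagatella et al. (2025) fix the policies and match their updates to other TD updates, which are not gradients either. They leave open whether TD optimizes a low-rank approximation once there are several policies, and they ask for practical objectives that allow asymmetric successor measures. Zheng et al. (2026) identify the circularity as the main obstacle to a convergence proof, and avoid it by modeling only the behavior policy. Even for a single task, TD can diverge with off-policy data or nonlinear models (Baird, 1995; Tsitsiklis & Van Roy, 1997).

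This paper closes the loop for a class of environments that includes mazes, permutation puzzles and randomized local search. In this class the stationary distribution of a softmax policy can be read off its logits. We use this fact to define *Tilted TD*, a modification of TD-JEPA, and prove that:

1. its updates are the gradient of the true regularized zero-shot return, for any smooth encoder and predictor (Th. 1);
2. with target networks it improves monotonically over any function class, and reaches the best policy in any class closed under mixtures (Th. 2);
3. its sample complexity is independent of the horizon and needs no realizability (Th. 3);
4. in reversible environments, its objective is maximized by the optimal discounted regularized policy (Th. 4);
5. with exact predictors, every locally optimal task encoder gives a near-best low-rank model of the successor measures of the policies it induces (Th. 5).

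These guarantees concern the modified losses. The original ones admit periodic orbits even with fixed symmetric policies (Sec. 5). The closest earlier result is due to Ollivier (2018), who showed that on-policy *evaluation* of one reversible policy by TD is a gradient descent. We cover off-policy *control* and representation learning, and our potential is the performance of the learned policies.

## 2 Preliminaries

We consider a reward-free MDP with finite state space $\mathcal S$, finite action set $\mathcal A$ and kernel $P$. The data are transitions with $s\sim\rho$, $a\sim\beta(\cdot|s)$ and $s'\sim P(\cdot|s,a)$. The behavior policy $\beta$ is known, and its support at $s$ is the set of actions available there. We assume that $\rho>0$, that the behavior chain is irreducible, and that every action is available somewhere.

We write $\mathbb E$ for expectation over the data, $\rho_{\mathcal A}$ for the law of $a$, and $N(s|a)$ for the law of $s$ given $a$. Inner products of functions on $\mathcal S$ are taken in $L^2(\rho)$. We fix a discount $\gamma\in(0,1]$ and a temperature $\tau>0$.

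**Regularized return.** A policy $\pi$ with stationary distribution $\mu$ earns, for a reward $r:\mathcal S\to\mathbb R$,
$$J(\pi;r)=\mathbb E_{s\sim\mu}\big[r(s)-\tau\,\mathrm{KL}(\pi(\cdot|s)\,\|\,\beta(\cdot|s))\big]-(1-\gamma)\tau\,\mathrm{KL}(\mu\|\rho).\tag{1}$$
The first term is the long-run average of the usual behavior-regularized reward, from any initial state. The second vanishes at $\gamma=1$. Th. 4 shows that it is exactly the effect of discounting.

**Zero-shot return.** A task encoder is a map $\psi:\mathcal S\to\mathbb R^d$ with $\mathbb E[\psi(s)\psi(s)^\top]=I$. Given a reward $r$, the agent computes the regression vector $z_r=\mathbb E[\psi(s)r(s)]$ and runs a pre-trained policy $\pi_{z_r}$. Following Ollivier (2025b), we score the agent on white-noise rewards, whose values $\xi(s)\sim\mathcal N(0,1/\rho(s))$ are independent:
$$\mathcal J=\mathbb E_\xi\,J(\pi_{z_\xi};\xi).\tag{2}$$
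The policy is evaluated in the true environment and on the true reward, including the part outside the span of $\psi$.

## 3 Temporal-Difference Control with Balanced Actions

### 3.1 Symmetric policies cannot control

Bagatella et al. (2025) assume that every kernel $P^{\pi_z}$ is symmetric. This assumption cannot be kept once the policies are trained.

> **Proposition 1.** Let $\gamma<1$. Suppose that every $P^{\pi_z}$ is symmetric and that $\pi_z$ maximizes the unregularized discounted value of $\psi^\top z$. Then every $\pi_{z'}$ is optimal for every reward $\psi^\top z$.

### 3.2 Balanced actions

We put the symmetry on the environment instead. The same action label may be shared by several states. The following is assumed throughout Sec. 3 and 4.

> **Assumption (balance).** In the data, $(s,a)$ and $(s',a)$ have the same law.

We call the environment *reversible* if $P(\cdot|s,a)=(1-\kappa)\mathbf 1_s+\kappa N(\cdot|a)$ for some $\kappa>0$, where $\mathbf 1_s$ is the point mass at $s$. Averaging over $s\sim N(\cdot|a)$ shows that reversibility implies balance. Here are three examples.

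- *Undoable moves.* States are the vertices of an undirected graph, such as a maze or Rubik's cube. Actions are its edges, and the data come from the stationary random walk. A move succeeds with probability $p$, and otherwise the agent stays. This is reversible with $\kappa=2p$.
- *Undoable noise.* The agent picks a configuration $a$, and an arbitrary kernel $N$ corrupts it, for instance by erasing random coordinates. The behavior policy is the Bayes reversal of $N$ under some prior. This is reversible with $\kappa=1$.
- *Loops.* Actions are directed cycles, taking one advances a step along it, and the data are uniform over incident vertex-cycle pairs. This is balanced but in general not reversible.

A critic is a function $Q:\mathcal A\to\mathbb R$. In the first example it is any symmetric function of the two endpoints of an edge. A critic defines
$$V_Q(s)=\tau\log\sum_a\beta(a|s)e^{Q(a)/\tau},\qquad \pi_Q(a|s)=\beta(a|s)e^{(Q(a)-V_Q(s))/\tau},$$
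$$Z_Q=\mathbb E\,e^{Q(a)/\tau},\qquad w_Q=\frac{e^{Q/\tau}}{Z_Q},\qquad q_Q=\rho_{\mathcal A}w_Q,\qquad \mu_Q=\frac{\rho\, e^{V_Q/\tau}}{Z_Q}.$$
We write $\mathbb E_Q[\cdot]=\mathbb E[w_Q(a)\,\cdot\,]$ and $J(Q;r)=J(\pi_Q;r)$.

> **Proposition 2.** For every critic $Q$, the stationary distribution of $\pi_Q$ is $\mu_Q$, and $\mathbb E_Q$ is the expectation over a stationary transition of $\pi_Q$. With the TD error $\delta=r(s')+\gamma V_Q(s')-Q(a)$,
> $$J(Q;r)=\mathbb E_Q[\delta]+(1-\gamma)\tau\log Z_Q.\tag{3}$$

Occupancies are backward-in-time quantities, which is why TD-JEPA does not model them off-policy. Here they are available in closed form, however inaccurate the critic is. The kernel of $\pi_Q$ need not be symmetric, and $\mu_Q$ may be far from $\rho$.

### 3.3 Tilted TD for zero-shot RL

Let $Q_\theta(a,z)$ be any model, such as $T(\phi(s)+\phi(\tilde s),z)$ for the edge $a=\{s,\tilde s\}$, with state encoder $\phi$ and head $T$. We assume only that $Q_\theta$ is $C^2$ in $(\theta,z)$ and that its derivatives of order at most two grow polynomially in $z$, locally uniformly in $\theta$.

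Write $V_z,\pi_z,w_z,\mu_z$ for the objects defined by $Q_\theta(\cdot,z)$, and let $z\sim\mathcal N(0,I_d)$. The TD error of task $z$ and its mean are
$$\delta_z=\psi(s')^\top z+\gamma V_z(s')-Q_\theta(a,z),\qquad b_z=\mathbb E[w_z\delta_z].$$
The latent predictor is $F(a,z)=\nabla_zQ_\theta(a,z)$, and we set $F(s,z)=\mathbb E_{a\sim\pi_z(\cdot|s)}F(a,z)$. Note that
$$\nabla_z\delta_z=\psi(s')+\gamma F(s',z)-F(a,z)$$
is the latent prediction error of TD-JEPA. With $\mathrm{sg}$ denoting stop-gradient, our two losses are
$$\mathcal L_{\rm TD}(\theta)=\frac1{2\tau}\mathbb E_z\mathbb E\Big[\mathrm{sg}(w_z(a))\Big(Q_\theta(a,z)-\mathrm{sg}\big(\psi(s')^\top z+\gamma V_z(s')-b_z\big)\Big)^2\Big],$$
$$\mathcal L_{\rm task}(\psi)=\frac12\mathbb E_z\mathbb E\Big\|\psi(s)-\mathrm{sg}\Big(\frac{\mu_z(s)}{\tau\rho(s)}\big(F(s,z)-\mathbb E_{\mu_z}F(\cdot,z)\big)\Big)\Big\|^2 .$$

> **Algorithm 1 (Tilted TD).** Descend $\mathcal L_{\rm TD}$ in $\theta$, and descend $\mathcal L_{\rm task}$ in $\psi$ subject to orthonormality. At test time, return $\pi_{z_r}$.

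There are three changes to TD-JEPA. The policy is the softmax of the critic. The TD loss is scalar, centered and weighted. The task encoder is regressed on the predicted successor features, without a second predictor. Both losses use only one-step, reward-free, off-policy transitions.

## 4 Theoretical Analysis

Expectations are exact except in Sec. 4.3. All proofs are in App. B.

### 4.1 Gradient matching in closed loop

> **Theorem 1.** For every model $Q_\theta$, every $\gamma\in(0,1]$ and every $\tau>0$:
> 1. $-\nabla_\theta\mathcal L_{\rm TD}=\nabla_\theta\mathcal J(\theta,\psi)$.
> 2. On orthonormal encoders, $\mathcal L_{\rm task}(\psi)=-\mathcal J(\theta,\psi)$ up to a term independent of $\psi$.
> 3. The flow of Alg. 1, with the gradient in $\psi$ projected on the constraint, exists for all $t\ge0$ and satisfies
> $$\frac{d}{dt}\mathcal J(\theta_t,\psi_t)=\|\dot\theta_t\|^2+\|\dot\psi_t\|^2 .$$
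> Hence $\mathcal J$ converges, $\min_{u\le t}\|\nabla\mathcal J(\theta_u,\psi_u)\|^2=O(1/t)$, and every limit point is stationary.

Bootstrapping, off-policy data, nonlinear features and policy improvement are all present here, and no separation of time scales is needed. Actor-critic methods need an accurate critic to obtain a correct policy gradient. Here the TD update is the exact policy gradient at every value of $\theta$.

### 4.2 Target networks and global convergence

Fix a reward $r$ and a target critic $Q^-$, and let $y=r(s')+\gamma V_{Q^-}(s')$. The *tilted regression* objective is
$$S(Q;Q^-)=\mathbb E_Q[y-Q(a)]+\tau\log Z_Q-\gamma\tau\log Z_{Q^-}.$$
For a model with a free intercept, maximizing $S$ amounts to fitted Q-iteration with the square loss replaced by $e^{Q/\tau}(Q-y-\tau)$.

Call a class $\mathcal Q$ *mixture-closed* if the set $\{c\,e^{Q/\tau}:Q\in\mathcal Q,\ c>0\}$ is convex. The main example is a linear predictor on any positive encoder,
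$$e^{Q(a)/\tau}=\phi(a)^\top v,\qquad v\in\mathbb R^{d_\phi}_{\ge0}\setminus\{0\},\tag{4}$$
for which the loss above is convex in $v$.

> **Theorem 2.**
> 1. For all $Q$ and $Q^-$, we have $J(Q;r)=S(Q;Q^-)+\gamma\tau\,\mathrm{KL}(\mu_Q\|\mu_{Q^-})$. In particular, $S(Q;Q^-)\ge S(Q^-;Q^-)$ implies $J(Q;r)\ge J(Q^-;r)$.
> 2. Let $\mathcal Q$ be mixture-closed and $Q_{k+1}\in\arg\max_{\mathcal Q}S(\cdot\,;Q_k)$. Then, for every $Q\in\mathcal Q$ and $K\ge1$,
> $$J(Q;r)-J(Q_K;r)\le\tau\,\mathrm{KL}(q_Q\|q_{Q_0})\,\min\{\gamma^K,1/K\}.$$

The identity in Part 1 can be averaged over $z$. Together with Th. 1, it shows that any progress on the averaged regression, or on $\mathcal L_{\rm task}$, increases $\mathcal J$. There is no restriction on step sizes or on the interval between target updates. Part 2 gives convergence to the best policy in the class, even if the class contains no good approximation of any value function.

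### 4.3 Finite samples

Take $n$ independent transitions. Define $\hat J$ and $\hat S$ by replacing $\mathbb E$ with the empirical mean in Eq. 3 and in $S$, including inside $w_Q$ and $Z_Q$.

Let $\mathcal Q$ be a class of critics with $e^{-B}\le w_Q\le C$, where $B\ge\max\{1,\log C\}$. Thus $C$ is a coverage coefficient. Let $\mathcal R$ be a set of rewards of unit sup-norm. Suppose that $\{\log w_Q\}$ and $\mathcal R$ each contain a $1/n$-net in sup-norm of size at most $\mathsf N$.

> **Theorem 3.** Let $\alpha\in(0,1)$, $\iota=\log(8\mathsf N^2/\alpha)$ and $n\ge8C\iota$, and put
> $$\varepsilon(r)=5\,(\|r\|_\infty+2\tau B)\sqrt{C\iota/n}.$$
> With probability at least $1-\alpha$, the following holds for all multiples $r$ of elements of $\mathcal R$.
> 1. $|\hat J(Q;r)-J(Q;r)|\le\varepsilon(r)$ for all $Q\in\mathcal Q$.
> 2. For any mixture-closed $\mathcal Q'\subseteq\mathcal Q$, let $Q_0=0$ and $Q_{k+1}\in\arg\max_{\mathcal Q'}\hat S(\cdot\,;Q_k)$. Draw $k\in\{1,\dots,K\}$ with probability proportional to $\gamma^{-k}$. Then
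> $$\mathbb E_kJ(Q_k;r)\ \ge\ \sup_{Q\in\mathcal Q'}J(Q;r)-\frac{\tau\log C}{K}-2\varepsilon(r).$$

Neither $1/(1-\gamma)$ nor a mixing time appears, and errors do not accumulate over iterations. The bounds are uniform, so the encoders may be learned from the same data. For the model in Eq. 4, covering the simplex of normalized coefficients gives $\log\mathsf N=O(d_\phi(B+\log n))$ for a single reward. In general MDPs, coverage does not suffice for offline learning or evaluation even with realizability (Foster et al., 2022; Jia et al., 2024).

### 4.4 Optimal policies and successor measures

Let $\gamma<1$. Let $Q^\star_r$ be the unique solution of $Q(a)=\mathbb E[r(s')+\gamma V_Q(s')\,|\,a]$, with policy $\pi^\star$ and stationary distribution $\mu^\star$.

> **Theorem 4.** For every critic $Q$,
> $$J(Q_r^\star;r)-J(Q;r)=\tau\,\mathbb E_{\mu_Q}\mathrm{KL}(\pi_Q\|\pi^\star)+(1-\gamma)\tau\,\mathrm{KL}(\mu_Q\|\mu^\star).$$
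> In a reversible environment, let $c=\gamma+\kappa(1-\gamma)$ and $\tilde\gamma=\gamma/c$. Then, over all policies and from every state, $\pi^\star$ maximizes
> $$\tilde V^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\tilde\gamma^{\,t}\Big(r(s_{t+1})-c\tau\log\frac{\pi(a_t|s_t)}{\beta(a_t|s_t)}\Big)\,\Big|\,s_0=s\Big].$$
> Moreover, $(1-\tilde\gamma)\,\mathbb E_{\mu_Q}[\tilde V^{\pi^\star}-\tilde V^{\pi_Q}]\le c\,\big(J(Q^\star_r;r)-J(Q;r)\big)$.

For $\kappa=1$ we have $c=1$. For any $\kappa$, every desired discount and temperature is obtained by some choice of $(\gamma,\tau)$.

We next describe what the task encoder learns when the critic is exact, that is, when $Q(\cdot,z)=Q^\star_{\psi^\top z}$. Write $G(\psi)$ for the resulting zero-shot return, and define
$$\bar P_z(s'|s)=\sum_a\pi_z(a|s)N(s'|a),\qquad M_z=\sum_{t\ge0}\gamma^t\bar P_z^{\,t+1}.$$
If $\kappa=1$, then $M_z$ is the successor measure of $\pi_z$. For other $\kappa$, the successor measure at discount $\tilde\gamma$ is $\frac{c^2}{\kappa}M_z+\frac{c(1-\kappa)}{\kappa}I$. Define the averaged successor operator $\mathcal M$ by
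$$\langle u,\mathcal Mv\rangle=\mathbb E_z\,\mathrm{Cov}_{\mu_z}(u,M_zv).$$
It depends on $\psi$ through the policies.

> **Theorem 5.** The operator $\mathcal M$ is self-adjoint, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$.
> 1. $\nabla G(\psi)=\mathcal M\psi/\tau$. Thus $\psi$ is stationary if and only if its span is invariant under $\mathcal M$.
> 2. Let $\psi$ be a local maximizer and $1\le\ell\le d$. There is a weight $\omega(z)\ge0$ with mean $1$ and variance $2/\ell$ such that
> $$\mathbb E_z\big[\omega\,\mathrm{Cov}_{\mu_z}(v,M_zv)\big]\le\lambda_{d-\ell+1}\|v\|^2\quad\text{for all }v\perp\psi.$$
> Consequently, for every reward $r$,
> $$\mathbb E_z\big[\omega\,\mathrm{Var}_{\mu_z}\big(M_zr-M_z\psi^\top z_r\big)\big]\le\frac{\lambda_{d-\ell+1}}{1-\gamma}\|r\|^2 .$$

For comparison, every $d$-dimensional subspace has an orthogonal unit vector $v$ with $\langle v,\mathcal Mv\rangle\ge\lambda_{d+1}$. Take $\ell=\lceil d/2\rceil$. Every local maximizer then matches the best subspace of half its dimension, up to a weight that concentrates at one as $d$ grows.

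## 5 Counterexamples

### 5.1 Does the original loss have a potential?

In the setting of Bagatella et al. (2025), TD-JEPA follows
$$\dot\phi=\mathbb E_z\big[(P_z\psi+\gamma P_z\phi T_z-\phi T_z)T_z^\top\big],\qquad T_z=(\phi^\top(I-\gamma P_z)\phi)^{-1}\phi^\top P_z\psi,$$
together with the same equation with $\phi$ and $\psi$ exchanged.

> **Proposition 3.** For every $\gamma\in(0,1)$ there are four symmetric kernels on five states for which this flow has a non-constant periodic orbit of one-dimensional unit-norm encoders. It is therefore not a gradient flow in any metric.

The two predictors weight the policies differently, so the encoders chase each other.

### 5.2 Can the weights be dropped?

Balance alone does not stabilize TD. Take a star with $h^2$ edges of feature $\phi=1$ and one edge of feature $\phi=h$. Attach to its center a path of $L$ edges with $\phi=0$. Let moves be deterministic, $r=0$ and $Q=\theta\phi+b$, so that $Q^\star=0$ is in the class.

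For $\theta>0$ we have $V_Q(s)=b+\theta\max_{a\ni s}\phi(a)+O(1)$. Up to a bounded term, a least-squares step therefore multiplies $\theta$ by
$$\gamma\,\frac{\mathrm{Cov}\big(\phi(a),\max_{a'\ni s'}\phi(a')\big)}{\mathrm{Var}\,\phi(a)}\ \xrightarrow[L\to\infty]{}\ \gamma\,\frac{h^2+h^2(h+1)/2}{2h^2}=\frac{\gamma(h+3)}4 .$$
For $h>4/\gamma$ and large $L$, unweighted fitted Q-iteration diverges from every large $\theta_0$.

### 5.3 Can balance be dropped?

Consider the weighted update for one task, without centering or normalization: $X(\theta)=\mathbb E[e^{Q_\theta(a)/\tau}\,\delta\,\nabla_\theta Q_\theta(a)]$.

> **Theorem 6.** Under balance, $X$ is a gradient field for every model. Conversely, suppose that $s'\sim\rho$ and that the rows $\beta(\cdot|s)$ are pairwise distinct. If $X$ is a gradient field for the tabular critic, then balance holds.

By Prop. 2, $X/Z_Q$ is the mean update of ordinary on-policy soft Q-learning. Under balance, that unmodified algorithm is thus a time-changed gradient flow, for any smooth network and any temperature.

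## 6 Conclusion

When actions are balanced, weighted TD learning and latent prediction ascend one objective, the regularized zero-shot return. This gives monotone pre-training for arbitrary architectures, global horizon-free guarantees for linear predictors, and a spectral description of the learned tasks.

The results have three limits. Balance excludes irreversible actions, and the agent must know the labels of its available actions, which in a maze means knowing the adjacent cells. For an inexact critic, regret is controlled under the policy's own stationary distribution, so the time needed to reach that distribution is not bounded. For task encoders and general networks, we do not prove convergence to a global maximum.

## A Extended Related Work

**Theory of zero-shot representations.** Tang et al. (2023), Le Lan et al. (2023) and Khetarpal et al. (2024) give spectral descriptions of features learned for fixed dynamics. Ollivier (2025a) finds the optimal task features when policies stay very close to a reference policy, whereas Th. 5 holds at every temperature. Ollivier (2025b) reduces the zero-shot return to an average over $z$ and differentiates it with a learned occupancy model. Step 1 of App. B.3 is his reduction. We show that under balance TD computes this gradient exactly, with no occupancy model and no accurate critic.

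**Convergence of TD control.** Perkins & Precup (2002) and Melo et al. (2008) prove on-policy convergence for linear critics when the policy varies slowly with the critic. Van der Laan & Kallus (2025) reweight soft fitted Q-iteration by estimated occupancy ratios and obtain local convergence in general MDPs. Schulman et al. (2017) rewrite soft Q-learning as an actor-critic update, whose bias still depends on the critic. Garg et al. (2023) use a different exponential loss to estimate soft maxima.

**Borrowed ideas.** The stationarity claim in Prop. 2 is the mechanism behind data-augmentation samplers (Tanner & Wong, 1987). Morimura et al. (2010) and Comte et al. (2023) compute policy gradients from the score of the stationary distribution. Undiscounted KL control is an eigenvalue problem (Todorov, 2006), related in the symmetric case to ground-state computation (Gispen & Lamacraft, 2021). Once the identity in Th. 2 is known, its rate follows the pattern of Arimoto (1972), Blahut (1972) and Lu et al. (2018). The second-order argument in Th. 5 resembles that of Mei et al. (2017).

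## B Proofs

### B.1 Proof of Proposition 1

A symmetric kernel preserves the uniform distribution. So for every $r$ and every $z$, the values satisfy $\sum_sV_r^{\pi_z}(s)=\sum_sr(s)/(1-\gamma)$. For $r=\psi^\top z$, the vector $V^{\pi_z}_r-V_r^{\pi_{z'}}$ is nonnegative and sums to zero, so it vanishes. ∎

### B.2 Proof of Proposition 2

By the definitions,
$$\mu_Q(s)\pi_Q(a|s)=\rho(s)\beta(a|s)w_Q(a)=q_Q(a)N(s|a).\tag{5}$$
So $\mathbb E_Q$ describes one step of $\pi_Q$ started from $\mu_Q$. The weight depends only on $a$, so by balance $(s',a)$ has the same weighted law as $(s,a)$. Hence $s'\sim\mu_Q$, and $\mu_Q$ is stationary. It is the only stationary law, because $\pi_Q$ and $\beta$ have the same support.

Next,
$$\tau\,\mathbb E_{\mu_Q}\mathrm{KL}(\pi_Q\|\beta)=\mathbb E_Q[Q(a)-V_Q(s)],\qquad\tau\,\mathrm{KL}(\mu_Q\|\rho)=\mathbb E_Q[V_Q(s)]-\tau\log Z_Q.$$
Substituting in Eq. 1 and replacing $s$ by $s'$ gives Eq. 3. ∎

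We will also use the chain rule for the joint law in Eq. 5:
$$\mathrm{KL}(q_Q\|q_{Q'})=\mathrm{KL}(\mu_Q\|\mu_{Q'})+\mathbb E_{\mu_Q}\mathrm{KL}(\pi_Q\|\pi_{Q'}).\tag{6}$$

### B.3 Proof of Theorem 1

**Step 1: reduction to $z$.** The reward $\xi$ is a standard Gaussian vector in $L^2(\rho)$. Hence $z=z_\xi\sim\mathcal N(0,I)$, and $\xi-\psi^\top z$ is centered and independent of $z$. Since $J$ is affine in the reward,
$$\mathcal J(\theta,\psi)=\mathbb E_zJ(Q_\theta(\cdot,z);\psi^\top z).$$
The growth assumption justifies differentiating twice under $\mathbb E_z$.

**Step 2: the critic.** Perturb $Q$ in a direction $u\in\mathbb R^{\mathcal A}$ and put $\bar u=\mathbb E_Q[u(a)]$. The directional derivatives are
$$\dot w_Q=w_Q\,\frac{u-\bar u}\tau,\qquad(\tau\log Z_Q)^{\boldsymbol\cdot}=\bar u,\qquad\dot V_Q(s')=\sum_{a'}\pi_Q(a'|s')u(a').$$
Under $\mathbb E_Q$ we have $s'\sim\mu_Q$, so Eq. 5 gives $\mathbb E_Q[\dot V_Q(s')]=\bar u$. Therefore $\mathbb E_Q[\dot\delta]=-(1-\gamma)\bar u$. This cancels the derivative of the last term of Eq. 3, leaving
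$$\dot J=\mathbb E[\dot w_Q\,\delta]=\tfrac1\tau\,\mathbb E_Q\big[(\delta-\mathbb E_Q\delta)\,u(a)\big].$$
Take $u=\partial_{\theta_j}Q_\theta(\cdot,z)$ and average over $z$. The result is $-\partial_{\theta_j}\mathcal L_{\rm TD}$, which proves Part 1.

**Step 3: the task encoder.** Let $m_z=\mu_z/\rho$. For fixed $\theta$, only the reward term of Eq. 1 depends on $\psi$. Thus $\mathcal J=\mathbb E[\psi(s)^\top Y(s)]+\text{const}$, where $Y(s)=\mathbb E_z[m_z(s)z]$. Since $\nabla_zV_z(s)=F(s,z)$, Gaussian integration by parts gives
$$Y(s)=\mathbb E_z\nabla_zm_z(s)=\tfrac1\tau\,\mathbb E_z\big[m_z(s)\big(F(s,z)-\mathbb E_{\mu_z}F(\cdot,z)\big)\big].$$
Expanding the square in $\mathcal L_{\rm task}$ and using $\mathbb E\|\psi(s)\|^2=d$ proves Part 2.

**Step 4: the flow.** By Parts 1 and 2, the flow is the gradient ascent of the $C^2$ function $\mathcal J$ on the product of the parameter space and the compact manifold of orthonormal encoders. This gives the stated identity.

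Both penalties in Eq. 1 are nonnegative, so $\mathcal J\le\mathbb E\|\xi\|_\infty<\infty$. Hence $\int\|\nabla\mathcal J\|^2dt$ is bounded, which gives the rate. By Cauchy–Schwarz it also gives $\|\theta_t-\theta_0\|=O(\sqrt t)$, so the flow exists for all time. The set of limit points is invariant and $\mathcal J$ is constant on it, so the gradient vanishes there. ∎

### B.4 Proof of Theorem 2

We first verify the description of the loss. Minimizing $\mathbb E[e^{(Q+b)/\tau}(Q+b-y-\tau)]$ over $b\in\mathbb R$ gives $b=\mathbb E_Q[y-Q]$. The minimum is $-\tau Z_Qe^{b/\tau}$, which is a decreasing function of $S(Q;Q^-)$.

Both $J$ and $S$ are unchanged when constants are added to the critics, so we normalize all critics to $Z=1$. Then $Q=\tau\log(q_Q/\rho_{\mathcal A})$ and $V_Q=\tau\log(\mu_Q/\rho)$. We drop $r$ from the notation.

**Part 1.** By Eq. 3 and $s'\sim\mu_Q$,
$$J(Q)-S(Q;Q^-)=\gamma\,\mathbb E_Q[V_Q(s')-V_{Q^-}(s')]=\gamma\tau\,\mathrm{KL}(\mu_Q\|\mu_{Q^-}).$$

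**Part 2.** Let $y_k=r(s')+\gamma V_{Q_k}(s')$. As a function of $q=q_Q$,
$$S(Q;Q_k)=\sum_aq(a)\,\mathbb E[y_k|a]-\tau\,\mathrm{KL}(q\|\rho_{\mathcal A}).$$
The set $\{q_Q:Q\in\mathcal Q\}$ is convex and consists of positive vectors. First-order optimality of $Q_{k+1}$ in the direction of $q_Q$ reads
$$\mathbb E_Q[y_k-Q_{k+1}(a)]\le\mathbb E_{Q_{k+1}}[y_k-Q_{k+1}(a)].\tag{7}$$

Put $D_k=\mathrm{KL}(q_Q\|q_{Q_k})$. The left side of Eq. 7 equals $S(Q;Q_k)+\tau D_{k+1}$. By Part 1 and Eq. 6, this is at least $J(Q)-\gamma\tau D_k+\tau D_{k+1}$. The right side equals $S(Q_{k+1};Q_k)$, which is at most $J(Q_{k+1})$. Hence
$$J(Q)-J(Q_{k+1})\le\tau(\gamma D_k-D_{k+1}).\tag{8}$$

Multiply by $\gamma^{-(k+1)}$ and sum over $k<K$. The right side telescopes, so
$$\sum_{k=1}^K\gamma^{-k}\big(J(Q)-J(Q_k)\big)\le\tau D_0.\tag{9}$$
By Part 1, $J(Q_k)$ is nondecreasing for $k\ge1$. The claim follows from $\sum_{k=1}^K\gamma^{-k}\ge\max\{K,\gamma^{-K}\}$. ∎

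### B.5 Proof of Theorem 3

The empirical objectives are also unchanged by adding constants, so we again normalize to $Z_Q=1$. Let $\hat{\mathbb E}$ be the empirical mean, and put $\hat{\mathbb E}_Qh=\hat{\mathbb E}[w_Qh]/\hat{\mathbb E}[w_Q]$.

Let $\mathcal H$ consist of the functions $r(s')$, $Q(a)/(\tau B)$ and $V_Q(s')/(\tau B)$, for $r\in\mathcal R$ and $Q\in\mathcal Q$. All of them are bounded by $1$. The map $Q\mapsto V_Q$ is nonexpansive in sup-norm, so $\mathcal H$ has a $1/n$-net of size at most $3\mathsf N$. Put $x=\sqrt{C\iota/n}\le8^{-1/2}$.

**Concentration on the nets.** For fixed $Q$ and $h$, the variable $W=w_Q(h-\mathbb E_Qh)$ is centered, with $|W|\le2C$ and $\mathbb EW^2\le C$. By Bernstein's inequality, except with probability $2e^{-\iota}$,
$$|\hat{\mathbb E}W|\le\sqrt2x+\tfrac43x^2\le1.9x.$$
We also have $0\le w_Q\le C$ and $\mathbb Ew_Q^2\le C$. Bernstein's inequality and the sub-Gaussian lower tail of nonnegative variables give, except with probability $2e^{-\iota}$,
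$$\tfrac12\le1-\sqrt2x\le\hat{\mathbb E}w_Q\le1+1.9x.$$
The total failure probability over the nets is at most $8\mathsf N^2e^{-\iota}=\alpha$. On the good event, $|\hat{\mathbb E}_Qh-\mathbb E_Qh|$ and $|\log\hat{\mathbb E}w_Q|$ are at most $3.8x$ on the nets.

**Extension to the classes.** Moving $h$ by $1/n$ in sup-norm changes a weighted average by at most $1/n$. So does moving $Q/\tau$ by $1/n$, because the derivative along the segment is a covariance of two variables bounded by $1$ and $1/n$. The quantity $\log\hat{\mathbb E}w_Q$ also moves by at most $1/n$. Since $\iota>2$, we have $4/n\le x$. Therefore, for all $Q\in\mathcal Q$ and $h\in\mathcal H$,
$$|\hat{\mathbb E}_Qh-\mathbb E_Qh|\le5x,\qquad|\log\hat{\mathbb E}w_Q|\le5x.$$

**Part 1.** By Eq. 3, the error is at most $5x\big(\|r\|_\infty+(1+\gamma)\tau B+(1-\gamma)\tau\big)\le\varepsilon(r)$.

**Part 2.** Let $p$ be the vector of normalized weights on the sample. Up to a constant, $\hat S=\sum_ip_iy_{k,i}-\tau\,\mathrm{KL}(p\|\mathrm{unif})$. By mixture-closedness, $p$ ranges over a convex set. So Eq. 7 holds with empirical averages.

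Each side of Eq. 7 differs from its empirical version by at most $\varepsilon(r)$. Hence Eq. 8 holds with $2\varepsilon(r)$ added on the right. Sum as in Eq. 9, divide by $\sum_k\gamma^{-k}\ge K$, and use $D_0=\mathrm{KL}(q_Q\|\rho_{\mathcal A})\le\log C$. ∎

### B.6 Proof of Theorem 4

The map defining $Q^\star=Q^\star_r$ is a $\gamma$-contraction in sup-norm, so $Q^\star$ exists and is unique. By its fixed-point equation,
$$S(Q;Q^\star)=\mathbb E_Q[Q^\star-Q]+\tau\log Z_Q-\gamma\tau\log Z_{Q^\star}=(1-\gamma)\tau\log Z_{Q^\star}-\tau\,\mathrm{KL}(q_Q\|q_{Q^\star}).$$
In particular $J(Q^\star;r)=(1-\gamma)\tau\log Z_{Q^\star}$. Part 1 of Th. 2 and Eq. 6 now give the first identity.

In a reversible environment, set
$$U=\frac c\kappa(r+\gamma V_{Q^\star}),\qquad\tilde Q(s,a)=\mathbb E[U(s')|s,a]=(1-\kappa)U(s)+c\,Q^\star(a).$$
At temperature $c\tau$, the softmax policy of $\tilde Q$ is $\pi^\star$ and its soft value is $\tilde V=(1-\kappa)U+cV_{Q^\star}$. Moreover,
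$$r+\tilde\gamma\tilde V=\frac{\kappa+\gamma(1-\kappa)}{c}\,U=U.$$
Thus $\tilde Q(s,a)=\mathbb E[r(s')+\tilde\gamma\tilde V(s')|s,a]$.

For any policy, $c\tau\log(\pi/\beta)=c\tau\log(\pi/\pi^\star)+\tilde Q-\tilde V$. Substituting in the definition of $\tilde V^\pi$ and telescoping gives
$$\tilde V(s)-\tilde V^\pi(s)=c\tau\,\mathbb E_\pi\sum_{t\ge0}\tilde\gamma^{\,t}\,\mathrm{KL}\big(\pi(\cdot|s_t)\|\pi^\star(\cdot|s_t)\big).$$
This proves optimality. For $\pi=\pi_Q$, averaging over the stationary law $\mu_Q$ and comparing with the first identity gives the last claim. ∎

### B.7 Proof of Theorem 5

In a reversible environment the kernel of $\pi_z$ is $P^{\pi_z}=(1-\kappa)I+\kappa\bar P_z$. Hence $I-\tilde\gamma P^{\pi_z}=\frac\kappa c(I-\gamma\bar P_z)$, which yields the formula for the successor measure given before the theorem.

By Eq. 5, $\mathbb E_{\mu_z}[u\,\bar P_zv]=\sum_aq_z(a)(Nu)(a)(Nv)(a)$. So $\bar P_z$ is self-adjoint on $L^2(\mu_z)$, with spectrum in $[0,1]$. Then $M_z$ is self-adjoint with spectrum in $[0,1/(1-\gamma)]$, and it maps constants to constants. It follows that $\mathcal M$ is self-adjoint and positive semidefinite, and that
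$$\mathrm{Var}_{\mu_z}(M_zv)\le\mathrm{Cov}_{\mu_z}(v,M_zv)/(1-\gamma).\tag{10}$$

**Derivatives of the optimal return.** Let $f(r)=J(Q_r^\star;r)=(1-\gamma)\tau\log Z_{Q^\star_r}$. It is smooth by the implicit function theorem. Write $V,\mu,\bar P,M$ for the objects attached to $Q^\star_r$.

Differentiating the fixed-point equation in the direction $v$ gives $\dot V=\bar P(v+\gamma\dot V)$, that is, $\dot V=Mv$. Since $Z=\mathbb E\,e^{V(s)/\tau}$ and $\mu=\rho e^{V/\tau}/Z$,
$$Df[v]=(1-\gamma)\mathbb E_\mu[Mv]=\mathbb E_\mu[v],\qquad D^2f[u,v]=\tfrac1\tau\mathrm{Cov}_\mu(u,Mv).$$
Both are bounded uniformly in $r$. We may therefore differentiate $G(\psi)=\mathbb E_zf(\psi^\top z)$ twice under the expectation.

**Part 1.** By Gaussian integration by parts, the derivative of $G$ when $\psi_j$ moves in the direction $u$ is
$$\mathbb E_z\big[z_j\,Df(\psi^\top z)[u]\big]=\mathbb E_z\,D^2f(\psi^\top z)[u,\psi_j]=\tfrac1\tau\langle u,\mathcal M\psi_j\rangle.\tag{11}$$
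The matrix $\Lambda_{ij}=\langle\psi_i,\mathcal M\psi_j\rangle$ is symmetric. So the projected gradient vanishes exactly when every $\mathcal M\psi_j$ lies in the span of $\psi$.

**Part 2.** Take unit vectors $e\in\mathbb R^d$ and $v\perp\psi$. The curve
$$\psi_t(s)=\psi(s)+\big((\cos t-1)\,e^\top\psi(s)+\sin t\;v(s)\big)e$$
consists of orthonormal encoders. By local maximality and Eq. 11,
$$0\ \ge\ \tau\frac{d^2}{dt^2}G(\psi_t)\Big|_{t=0}=\mathbb E_z\big[(e^\top z)^2\,\mathrm{Cov}_{\mu_z}(v,M_zv)\big]-e^\top\Lambda e.$$

Average this inequality over orthonormal eigenvectors $e_1,\dots,e_\ell$ of $\Lambda$ with the $\ell$ smallest eigenvalues. By Cauchy interlacing, each of these eigenvalues is at most $\lambda_{d-\ell+1}$. This gives the first bound with $\omega(z)=\frac1\ell\sum_j(e_j^\top z)^2$, which has mean $1$ and variance $2/\ell$. The second bound follows from Eq. 10 with $v=r-\psi^\top z_r$, for which $\|v\|\le\|r\|$. ∎

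### B.8 Proof of Proposition 3

Identify the orthogonal complement of $\mathbf 1\in\mathbb R^5$ isometrically with $\mathbb C^2$, and let $\epsilon=1/10$. Put $P_z=\frac15\mathbf 1\mathbf 1^\top+K_z$, where $K_z\mathbf 1=0$ and
$$K_z(x,y)=\big(gx+\sigma\epsilon e^{i\eta}y,\ \ \sigma\epsilon e^{-i\eta}x+g'y\big).$$
The four equally likely values of $z$ are given by $\sigma=\pm1$ and $(g,g',\eta)\in\{(\epsilon,0,\frac\pi4),(0,\epsilon,-\frac\pi4)\}$. Each $K_z$ is symmetric with norm at most $1/5$, so each $P_z$ is a symmetric stochastic matrix.

At $\phi=(x,0)$ and $\psi=(0,x)$ with $|x|=1$, the two predictors are
$$T_{\phi,z}=\frac{\sigma\epsilon\cos\eta}{1-\gamma g},\qquad T_{\psi,z}=\frac{\sigma\epsilon\cos\eta}{1-\gamma g'}.$$
The second component of $\dot\phi$ and the first component of $\dot\psi$ are averages of terms odd in $\sigma$, so they vanish. The remaining components are
$$ix\,\epsilon^2\,\mathbb E_z\frac{\sin\eta\cos\eta}{1-\gamma g}\qquad\text{and}\qquad-ix\,\epsilon^2\,\mathbb E_z\frac{\sin\eta\cos\eta}{1-\gamma g'} .$$
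Both equal $i\Omega x$ with $\Omega=\frac{\gamma\epsilon^3}{4(1-\gamma\epsilon)}>0$. Hence $x_t=e^{i\Omega t}$ gives a periodic orbit. ∎

### B.9 Proof of Theorem 6

Assume balance and let $\Phi=\mathbb E[e^{Q(a)/\tau}(\delta+(1-\gamma)\tau)]$. Step 2 of App. B.3 gives $\mathbb E[e^{Q/\tau}\dot\delta]=-(1-\gamma)\mathbb E[e^{Q/\tau}u]$. Hence $\dot\Phi=\frac1\tau\mathbb E[e^{Q/\tau}\delta\,u]$, so $X=\tau\nabla_\theta\Phi$.

For the converse, let $\nu(s,a)$ be the law of $(s',a)$. Put $m_a=e^{Q(a)/\tau}$ and $L_s(m)=\sum_a\beta(a|s)m_a$. For the tabular critic and $a\ne a'$,
$$\frac{\partial X_a}{\partial Q(a')}=\gamma\,m_am_{a'}\sum_s\frac{\nu(s,a)\beta(a'|s)}{L_s(m)}.$$
A gradient field has a symmetric Jacobian, so for all $m>0$,
$$\sum_s\frac{\nu(s,a)\beta(a'|s)-\nu(s,a')\beta(a|s)}{L_s(m)}=0.$$
This is an identity between rational functions, so it holds wherever the denominators are nonzero.

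The rows of $\beta$ are distinct probability vectors, so no two of the forms $L_s$ are proportional. Multiply the identity by $L_s$, and let $m$ tend to a point where only $L_s$ vanishes. This shows that $\nu(s,a)\beta(a'|s)=\nu(s,a')\beta(a|s)$, which is also trivially true for $a=a'$. Summing over $a'$ and using $s'\sim\rho$ gives $\nu(s,a)=\rho(s)\beta(a|s)$, which is balance. ∎
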